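# Carrots, Sticks, and the Total Bill: Subsidies and Tolls under a Total Budget in Non-atomic Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Are subsidies still cheaper than tolls when one counts all the money that changes hands? Earlier comparisons cap the incentive on each edge at β times that edge's latency. We instead cap the sum of all transfers at β times the total latency. For homogeneous users and latency classes that contain the constants and satisfy the usual convexity and smoothness assumptions, we find the exact optimal price of anarchy of subsidies, of tolls, and of their combination. Pooling the budget leaves the guarantee of tolls unchanged. Subsidies, however, now guarantee $\max\{1,1/\beta\}$ for arbitrary continuous non-decreasing latencies, where tolls have no finite guarantee. For polynomials of bounded degree, a small subsidy budget buys an improvement of order $\sqrt\beta$ rather than $\beta$.

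When price sensitivities range over $[S_L,S_U]$ with $S_L<S_U$ and latencies are arbitrary, subsidies keep their guarantee on two-terminal series-parallel networks, with $\beta S_L$ in place of $\beta$. On general single-origin networks, neither instrument alone has a finite guarantee at any budget. A designer who knows the population and combines them achieves exactly $\max\{1,(2/S_L-1/S_U)/\beta\}$. With two origins, the combination fails as well.

## I. Introduction

Travelers who choose their own routes ignore the delay they impose on others. The resulting loss is measured by the *price of anarchy*, the worst-case ratio between the total latency at equilibrium and at the optimum. This ratio is determined by the steepness of the latency functions, and is unbounded if they are unrestricted [4], [5]. Monetary incentives can remove the loss [3], but the sums involved may be large.

Ferguson, Brown, and Marden [1], [2] asked whether a limited incentive is better used as a subsidy or as a toll. They require $|\tau_e|\le\beta\ell_e$ on every edge. They find that subsidies perform better for homogeneous users, while tolls better tolerate unknown differences in price sensitivity. One motivation offered in [2] for this *edgewise* bound is that it limits total transfers to $\beta$ times the total latency.

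In this paper, we take that total as the constraint. A designer with a *total* budget may place a large incentive on an edge, provided few users pay or receive it. We ask what this freedom is worth to each instrument.

Edgewise bounds on tolls were studied by Bonifaci, Salek, and Schäfer [6], who give exact efficiency bounds for polynomial latencies. The closest work on total expenditure is by Maillé and Stier-Moses [7]. They put the cost of rebates in the designer's objective and obtain tight bounds for a choice among parallel modes of transport. Minimum-revenue pricing [8] finds the cheapest tolls that enforce the optimum in a given instance. For heterogeneous users, optimal tolls always exist [9]–[12], and Fleischer [13] bounds their size in single-source networks in terms of the largest path latency. To our knowledge, the worst-case trade-off between total transfers and total latency in general networks has not been determined. Our results are as follows.

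**Theorem 1:** For homogeneous users and every standard latency class, we give the exact trade-off for subsidies, tolls, and their combination. A network-agnostic mechanism with one tuned parameter matches a fully informed designer in the worst case.

**Theorem 2:** On series-parallel networks, the guarantee of subsidies depends only on the lowest sensitivity. On any other two-terminal acyclic network, once two edges are doubled and latencies are unrestricted, any heterogeneity leaves subsidies without a finite guarantee.

**Theorem 3:** On single-origin networks with a known population, combining tolls and subsidies restores the guarantee at the cost of a factor $2/S_L-1/S_U$ in the budget. For unrestricted latencies this factor is exact.

**Proposition 4:** We give closed forms for affine congestion games with homogeneous users.

## II. Preliminaries

### A. System Model

A routing problem $G$ consists of a finite directed graph $(V,E)$, with parallel edges allowed, and origin-destination pairs $(o_i,d_i)$ with demands $r_i>0$ summing to $r$. Each edge has a continuous, non-negative, non-decreasing latency function $\ell_e:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. A flow routes the demands on simple paths. With edge flows $f=(f_e)$, its total latency is
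$$\mathcal L(f)=\sum_e f_e\ell_e(f_e).\tag{1}$$
We write $f^*$ for an optimal flow and assume $\mathcal L^{\rm opt}=\mathcal L(f^*)>0$. For an edge vector $a$ and a path $P$, let $a(P)=\sum_{e\in P}a_e$.

A *class* $\mathcal C$ is a set of latency functions containing all non-negative constants, and $\mathcal G(\mathcal C)$ is the family of routing problems with latencies in $\mathcal C$. The class of all latency functions is $\mathcal C^{\rm all}$. A class is *standard* if $x\ell(x)$ is convex and continuously differentiable for each member $\ell$. In that case $\ell^{\rm mc}(x)=(x\ell(x))'\ge\ell(x)$ denotes the marginal cost.

### B. Incentives & Heterogeneity

An *incentive scheme* is a continuous map $\tau$ from edge flows to $\mathbb R^E$. It is a *toll* scheme ($+$) if $\tau\ge0$, a *subsidy* scheme ($-$) if $\tau\le0$, and a *combined* scheme ($\pm$) if its sign is unrestricted. It is *separable* if $\tau_e$ depends only on $f_e$, as in [1].

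A population $s$ gives each user a sensitivity in $[S_L,S_U]$, where $S_L>0$. We assume that it takes finitely many values, and write $\mathcal S$ for the set of such populations. In a *Nash flow*, each user $x$ takes a path minimizing $\sum_{e\in P}\ell_e(f_e)+s_x\tau_e(f)$. Nash flows exist by Kakutani's theorem. Users are *homogeneous* if all have sensitivity 1.

### C. Budgets & Performance Metrics

Let $\beta>0$. A scheme is *affordable* if each of its Nash flows satisfies
$$M(f):=\sum_e f_e|\tau_e(f)|\le\beta\,\mathcal L(f).\tag{2}$$
Tolls and subsidies both count toward $M$, and do not offset each other. Let $\mathcal L^{\rm nf}(G,s,\tau)$ be the largest total latency of a Nash flow. For $\bullet\in\{+,-,\pm\}$, define
$$\mathrm{PoA}^\bullet(\mathcal G,\mathcal S,\beta)=\sup_{G\in\mathcal G}\ \sup_{s\in\mathcal S}\ \inf_\tau\ \frac{\mathcal L^{\rm nf}(G,s,\tau)}{\mathcal L^{\rm opt}(G)},\tag{3}$$
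where $\tau$ ranges over affordable schemes of type $\bullet$. We omit $\mathcal S$ for homogeneous users. Our lower bounds therefore apply to a designer who knows both $G$ and $s$. With each upper bound we say what the designer needs to know.

Multiplying all sensitivities by a constant is equivalent to multiplying $\beta$ by that constant.

### D. Summary of Our Contributions

For unrestricted latencies, our results determine (3) in every case below. The heterogeneous rows assume $S_L<S_U$, and entries smaller than 1 are to be read as 1.

| Users and networks | Tolls | Subsidies | Combined |
|---|---|---|---|
| Homogeneous, all networks | $\infty$ | $1/\beta$ | $1/\beta$ |
| Heterogeneous, series-parallel | $\infty$ | $1/(\beta S_L)$ | $1/(\beta S_L)$ |
| Heterogeneous, one origin | $\infty$ | $\infty$ | $(2/S_L-1/S_U)/\beta$ |
| Heterogeneous, two origins | $\infty$ | $\infty$ | $\infty$ |

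## III. General Results

### A. Incentives under a Total Budget

For a class $\mathcal C$ and $\sigma\in[0,1)$, define
$$\gamma(\sigma)=\sup\left\{1-\frac{z\ell(z)}{x\ell(x)}-\frac{x-z}{(1-\sigma)x}\ :\ \ell\in\mathcal C,\ 0\le z\le x,\ x\ell(x)>0\right\}.\tag{4}$$
This function is non-increasing and takes values in $[0,1]$. The price of anarchy without incentives is $1/(1-\gamma(0))$ [4], [5]. Let
$$\Gamma^+(\beta)=\gamma\Big(\frac{\beta}{1+\beta}\Big),\qquad
\Gamma^-(\beta)=\sup_{\beta\le\sigma<1}\Big(1-\frac\beta\sigma\Big)\gamma(\sigma),\qquad
\Gamma^\pm(\beta)=\sup_{\frac{2\beta}{1+\beta}\le\sigma<1}\Big(1-\frac\beta\sigma\Big)\gamma(\sigma),\tag{5}$$
where an empty supremum is 0. Put $\Pi^\bullet(\beta)=1/(1-\Gamma^\bullet(\beta))\in[1,\infty]$.

**Theorem 1.** *Let $\mathcal C$ be a standard class and let users be homogeneous. For every $\beta>0$ and $\bullet\in\{+,-,\pm\}$,*
$$\mathrm{PoA}^\bullet(\mathcal G(\mathcal C),\beta)=\Pi^\bullet(\beta).$$
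*Separable schemes suffice for the upper bounds, and two parallel links suffice for the lower bounds. If $\beta<1$ and (2) is replaced by the edgewise bound $|\tau_e|\le\beta\ell_e$, the value for tolls is unchanged and the value for subsidies is $1/(1-\gamma(\beta))$.*

Before the proof, we describe some consequences. For $\beta<1$, (5) gives $\Gamma^-\le(1-\beta)\Gamma^+$. Subsidies thus have a strictly better guarantee than tolls unless tolls already guarantee the optimum. This compares worst cases only: in Braess's network, a toll that nobody pays enforces the optimum. The edgewise formulas serve as a baseline; for polynomials they essentially follow from [6] and [1].

**Example 1** (*Polynomial congestion games*). Polynomials of degree at most $p\ge1$ with non-negative coefficients satisfy $\ell(tx)\ge t^p\ell(x)$ for $t\in[0,1]$, with equality for $x^p$. Hence
$$\gamma(\sigma)=\max_{0\le t\le1}\Big[1-t^{p+1}-\frac{1-t}{1-\sigma}\Big]=\gamma_0-\gamma_1\sigma+o(\sigma),$$
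where $\gamma_0=p(p+1)^{-1-1/p}$ and $\gamma_1=1-(p+1)^{-1/p}$. Tolls and edgewise subsidies lower $\gamma_0$ by $(1+o(1))\gamma_1\beta$ as $\beta\to0$. Under a total budget,
$$\gamma_0-\Gamma^-(\beta)=\inf_{\beta\le\sigma<1}\Big[\gamma_0-\gamma(\sigma)+\frac{\beta\gamma(\sigma)}{\sigma}\Big]=(2+o(1))\sqrt{\gamma_0\gamma_1\beta}.$$
Indeed, near-minimizers tend to 0, where the bracket is $(1+o(1))(\gamma_1\sigma+\gamma_0\beta/\sigma)$.

The reason is that, in a nearly worst-case instance, almost all latency is incurred on overused edges. A toll must be collected from the many users there. A subsidy is paid only to the few users elsewhere.

**Example 2** (*Unrestricted latencies*). Letting $p\to\infty$ and then $t\to1$ shows that $\gamma\equiv1$ for polynomials of unbounded degree, and hence for $\mathcal C^{\rm all}$. Therefore
$$\mathrm{PoA}^+(\mathcal G(\mathcal C^{\rm all}),\beta)=\infty,\qquad \mathrm{PoA}^-(\mathcal G(\mathcal C^{\rm all}),\beta)=\mathrm{PoA}^\pm(\mathcal G(\mathcal C^{\rm all}),\beta)=\max\{1,1/\beta\}.$$
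The lower bounds follow from Theorem 1. The upper bound, without convexity, is Lemma 2(i) below. Edgewise subsidies have no finite guarantee for any $\beta<1$.

One may prefer to measure money in units of $\mathcal L^{\rm opt}$. If $1<\Pi^\bullet(\beta)<\infty$, the schemes of Theorem 1 transfer at most $\beta\Pi^\bullet(\beta)\mathcal L^{\rm opt}$. The lower-bound instances below show that the guarantees on money and latency cannot both be strictly improved. For example, the bound $1/\beta$ corresponds to an outlay of at most $\mathcal L^{\rm opt}$.

*Proof of Theorem 1.* For $\sigma\in(0,1)$, define
$$c_\sigma(\ell)=\min\{\ell,(1-\sigma)\ell^{\rm mc}\},\qquad T^-_\sigma(\ell)=c_\sigma(\ell)-\ell,\qquad T^+_\sigma(\ell)=\frac{c_\sigma(\ell)}{1-\sigma}-\ell.\tag{6}$$
Then $-\sigma\ell\le T^-_\sigma(\ell)\le0\le T^+_\sigma(\ell)\le\frac{\sigma}{1-\sigma}\ell$. The two mechanisms produce proportional costs, so they have the same Nash flows; this is the nominal equivalence of [1]. Apart from the choice of $\sigma$, they use only each edge's own latency function.

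**Lemma 1.** *Fix $G\in\mathcal G(\mathcal C)$ with $\mathcal C$ standard. All Nash flows of (6) have the same total latency $L(\sigma)$, the same subsidy outlay $M^-(\sigma)$ under $T^-_\sigma$, and the same revenue $M^+(\sigma)$ under $T^+_\sigma$. These quantities are continuous in $\sigma$, and $L(\sigma)\to\mathcal L^{\rm opt}$ as $\sigma\to1$. Moreover,*
$$M^-+(1-\sigma)M^+=\sigma L,\tag{7}$$
$$L-\mathcal L^{\rm opt}\le\gamma(\sigma)\,(L-M^-/\sigma).\tag{8}$$

The proof is in the appendix. Inequality (8) refines the variational argument of [5] by crediting the money spent.

*Upper bounds.* By (8), $1-\mathcal L^{\rm opt}/L\le\gamma(\sigma)$. Taking $T^+_\sigma$ with $\sigma=\beta/(1+\beta)$, or $T^-_\sigma$ with $\sigma=\beta$, respects the edgewise bound. This proves the upper bounds for tolls and for edgewise subsidies.

For subsidies under (2), let $\bar\sigma$ be the supremum of those $\sigma\in(0,1)$ with $M^-\le\beta L$. By (7), $\bar\sigma\ge\min\{\beta,1\}$. If $\bar\sigma=1$, affordable subsidies approach the optimum. Otherwise, continuity gives $M^-=\beta L$ at $\bar\sigma$, and (8) gives
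$$1-\mathcal L^{\rm opt}/L\le(1-\beta/\bar\sigma)\gamma(\bar\sigma)\le\Gamma^-(\beta).$$

For combined schemes, use the cheaper of $T^-_\sigma$ and $T^+_\sigma$, and define $\bar\sigma$ by the condition $\min\{M^-,M^+\}\le\beta L$. The case $\bar\sigma=1$ is as before. Otherwise $\min\{M^-,M^+\}=\beta L$ at $\bar\sigma$. Then (7) gives $\bar\sigma\ge\beta(2-\bar\sigma)$, that is, $\bar\sigma\ge2\beta/(1+\beta)$. Now (8) gives $1-\mathcal L^{\rm opt}/L\le\Gamma^\pm(\beta)$.

*Lower bounds.* Fix $\sigma\in(0,1)$, $\omega\in(0,1]$, and a triple $(\ell,x,z)$ at which the expression in (4) has a value $\gamma'>0$. Set
$$c=\frac{\ell(x)}{1-\sigma},\qquad L_0=\frac{x\ell(x)}{\omega}.$$
Take two parallel links with latencies $\ell$ and $c$, and choose the demand $r\ge x$ so that $c(r-x)=(1-\omega)L_0$. With flow $u$ on the first link, the total latency is the convex function $\Lambda(u)=u\ell(u)+c(r-u)$. It satisfies
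$$\Lambda(x)=L_0,\qquad \Lambda(z)=(1-\omega\gamma')L_0,\qquad \Lambda(0)=cr=L_0+\sigma cx.$$

Suppose some scheme has a Nash flow with $\Lambda(u)<L_0$. Since $z<x$, convexity gives $u<x$. Also $u>0$, because $\Lambda(0)>L_0$. Finally $\ell(u)<\ell(x)$, since equality would give $\Lambda(u)=L_0+\sigma c(x-u)$. Both links are used, so
$$\Delta:=\tau_1-\tau_2=c-\ell(u)>\sigma c.$$
Consequently,
$$(r-u)\Delta\ge\sigma(1-\omega)L_0,\qquad u\Delta=cr-\Lambda(u)>\sigma cx=\frac{\sigma\omega}{1-\sigma}L_0.\tag{9}$$
A subsidy scheme transfers at least $(r-u)\Delta$, and a toll scheme at least $u\Delta$. A combined scheme transfers at least the smaller of the two. We choose the parameters as follows.

- For tolls, take $\omega=1$ and $\sigma=\beta/(1+\beta)$.
- For subsidies, take any $\sigma\in(\beta,1)$ and $\omega=1-\beta/\sigma$.
- For combined schemes, take any $\sigma\in[2\beta/(1+\beta),1)$ and $\omega=1-\beta/\sigma$.

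In each case (9) gives $M\ge\beta L_0>\beta\Lambda(u)$, which violates (2). For edgewise subsidies, take $\omega=1$ and $\sigma=\beta$; then $|\tau_2|\ge\Delta>\beta c$ violates the bound.

Every admissible Nash flow therefore has total latency at least $L_0\ge\mathcal L^{\rm opt}/(1-\omega\gamma')$. Taking suprema over the choices completes the proof. ∎

### B. Robustness to User Heterogeneity

A network is *series-parallel* if it has one origin-destination pair and is built from single edges by series and parallel composition. Let $\mathcal G^{\rm sp}(\mathcal C)$ be the corresponding family. A *two-terminal acyclic* network is an acyclic graph in which every edge lies on a path from $o$ to $d$. *Doubling* an edge means replacing it by two parallel edges, which preserves being series-parallel.

**Theorem 2.** *Let $\beta>0$.*

*(a) If $\mathcal C$ is standard or equals $\mathcal C^{\rm all}$, then for every $S_U\ge S_L$,*
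$$\mathrm{PoA}^-(\mathcal G^{\rm sp}(\mathcal C),\mathcal S,\beta)=\Pi^-(\beta S_L).$$
*The upper bound uses schemes that depend on the population only through $S_L$.*

*(b) Let $S_U>S_L$, and let $D$ be a two-terminal acyclic network that is not series-parallel. Let $\mathcal G_D$ consist of the problems, with arbitrary latencies and demand, on networks obtained by doubling two edges of $D$. Then $\mathrm{PoA}^-(\mathcal G_D,\mathcal S,\beta)=\infty$.*

By Theorem 1, tolls cannot beat $\Pi^+(\beta S_L)$ on series-parallel networks. Subsidies thus keep their advantage there at every level of heterogeneity. The scheme that achieves this uses $f^*$ and is not separable: it divides the budget among the eligible users, an idea borrowed from fixed-budget rebates [14]. Series-parallel structure is also used in [15] to analyze heterogeneous users under bounded cost deviations.

Part (b) holds even though the designer knows the population. A subsidy large enough to draw an insensitive user onto a slow edge is a net gain to a sensitive user. A bridge in the network lets that user collect it twice.

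*Proof of Theorem 2.* For $\delta\in(0,1)$, let $\chi_e$ equal 1 on $[0,f_e^*]$, equal 0 on $[f_e^*+\delta,\infty)$, and be linear in between. With $W(f)=\sum_e f_e\chi_e(f_e)\ell_e(f_e)$, define
$$\sigma(f)=\min\Big\{1-\delta^2,\ \frac{\beta S_L\mathcal L(f)}{W(f)}\Big\},\qquad \tau_e(f)=-\frac{\sigma(f)}{S_L}\chi_e(f_e)\ell_e(f_e).\tag{10}$$
The fraction is read as $\infty$ if $W(f)=0$. Since $\mathcal L(f)\ge\mathcal L^{\rm opt}>0$, this subsidy scheme is continuous. It satisfies (2) at every flow.

**Lemma 2.** *Let $\mathcal C$ be any class, $G\in\mathcal G(\mathcal C)$, and $\varepsilon>0$. There is a $\delta$, independent of the population, such that every Nash flow of (10) has total latency at most $(\Pi^-(\beta S_L)+\varepsilon)\mathcal L^{\rm opt}$ whenever*

*(i) all users have sensitivity $S_L$, or*

*(ii) $G$ is series-parallel and all sensitivities are at least $S_L$.*

The proof is in the appendix. Case (ii) gives the upper bound in (a). The lower bound follows from the two-link instances of Theorem 1, with every user at sensitivity $S_L$.

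For (b), normalize $S_L=1$ and put $q=1/S_U<1$. Write $\lambda_e=\ell_e(f_e)$. An *insensitive* user (sensitivity 1) minimizes $\lambda(P)+\tau(P)$. A *sensitive* user (sensitivity $S_U$) minimizes $q\lambda(P)+\tau(P)$.

A two-terminal acyclic network that is not series-parallel contains a subdivided Wheatstone bridge [16]. That is, it has distinct nodes $a,u,w,b$ and internally disjoint paths
$$a\to u,\quad a\to w,\quad u\to b,\quad w\to b,\quad u\to w.$$
We call the last path the *bridge*. Add paths from $o$ to $a$ and from $b$ to $d$. By acyclicity, they meet the rest only at $a$ and $b$. The resulting subgraph $H$ has an upper route through $u$ only, a lower route through $w$ only, and a route over the bridge.

Double one edge of $a\to u$ and one edge of $w\to b$. In each pair, give the *fast* copy latency $N(x-R)^+$ and the *slow* copy latency $1+N(x-2)^+$. The other edges of $H$ have latency 0, and edges outside $H$ have latency $N$. The demand is $2R+4$, of which mass 1 is sensitive and the rest insensitive. Splitting it equally between the upper and lower routes shows $\mathcal L^{\rm opt}\le4$.

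Fix any $K>0$, and choose $R>1$ so that
$$\eta:=\frac{(1+\beta)K}{R-1}<\frac{1-q}{3}.$$
Suppose an affordable subsidy scheme has a Nash flow with $\mathcal L\le K$. For $N$ large enough, at most mass $0.1$ leaves $H$, and each of the four copies exceeds its threshold ($R$ or 2) by at most $0.1$. The masses $n_1,n_2,n_3$ on the upper, lower, and bridge routes then satisfy
$$n_1+n_3\le R+2.2,\qquad n_2+n_3\le R+2.2,\qquad n_1+n_2+n_3\ge2R+3.9.$$
Thus $n_3\le0.5$ and $n_1,n_2\ge R+1.7$. Three facts follow.

1. Every edge of $H$, except the slow copies and the bridge, carries at least $R-1$. By (2), the sum of $\lambda_e+|\tau_e|$ over these edges is at most $\eta$.
2. Each slow copy $e$ carries at least $1.6$, so it has an insensitive user. Comparing with the fast copy gives $\lambda_e+\tau_e\le\eta$. Since $\lambda_e\ge1$, we get $q\lambda_e+\tau_e\le\eta-(1-q)$.
3. Some sensitive user takes the upper or the lower route.

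Suppose this user takes the upper route. Their cost from $u$ to $b$ is at least $-\eta$. The bridge has no latency and no toll, so crossing it and taking the slow copy on $w\to b$ costs at most $2\eta-(1-q)<-\eta$. This contradicts the Nash condition. The lower route is symmetric, using the segment from $a$ to $w$.

Hence every affordable Nash flow has total latency above $K$. As $K$ was arbitrary, (b) follows. ∎

### C. Combining Tolls and Subsidies

The last proof used the sign of the incentives only on the bridge. We now show that, with a single origin, allowing both signs always restores a finite guarantee. Let $\mathcal G^{\rm so}(\mathcal C)$ be the family of problems whose commodities share an origin. Cycles and multiple destinations are allowed.

**Theorem 3.** *Let $\kappa=2/S_L-1/S_U$. For every class $\mathcal C$ and every $\beta>0$,*
$$\mathrm{PoA}^\pm(\mathcal G^{\rm so}(\mathcal C),\mathcal S,\beta)\le\Pi^-(\beta/\kappa).$$
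*For $\mathcal C^{\rm all}$, equality holds and the value is $\max\{1,\kappa/\beta\}$. For $\mathcal C^{\rm all}$ with two origins and $S_U>S_L$, the value is infinite.*

Here the designer uses knowledge of the population, and the scheme need not be separable. Since $\kappa<2/S_L$, doubling the budget always recovers the subsidy guarantee for a population at sensitivity $S_L$, whatever the network size or the spread of sensitivities.

*Proof of Theorem 3.* The following lemma, proved in the appendix, lets us work with a single equilibrium.

**Lemma 3.** *Fix $G$ and $s$. Suppose $f$ is the edge flow of a Nash flow under a constant incentive vector $\hat\tau$. Then there is a combined scheme $\tau$ with $\tau(f)=\hat\tau$ whose Nash flows all have edge flow $f$.*

*Upper bound.* Delete the nodes unreachable from the origin. Apply Lemma 2(i) to a fictitious homogeneous population with budget $b=\beta/\kappa$. This gives a flow $f$ with $\mathcal L(f)\le(\Pi^-(b)+\varepsilon)\mathcal L^{\rm opt}$. It is a Nash flow for edge costs $c_e\in[\delta^2\lambda_e,\lambda_e]$, where $\lambda_e=\ell_e(f_e)$, and $\sum_e f_e(\lambda_e-c_e)\le b\mathcal L(f)$.

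Let $\psi_u$ be the $\lambda$-distance from the origin to $u$. For $e=(u,w)$, set $\bar\lambda_e=\lambda_e+\psi_u-\psi_w\ge0$. Since $f$ uses $c$-shortest paths and $c\le\lambda$, we have $\sum_e f_ec_e\le\sum_i r_i\psi_{d_i}$. Therefore
$$\sum_e f_e\bar\lambda_e=\mathcal L(f)-\sum_i r_i\psi_{d_i}\le b\,\mathcal L(f).\tag{11}$$

Every used edge lies on a $c$-shortest path from the origin. A directed cycle of used edges thus has zero $c$-length, and hence zero latency. Canceling flow on such cycles changes neither $\lambda$ nor $\mathcal L(f)$, and it preserves (11). So we may assume $f$ has acyclic support. Any feasible $f'\le f$ then equals $f$, because $f-f'$ is a non-negative circulation.

Now return to the true population. Following [10]–[12], consider the linear program that assigns users to paths so as to minimize the total of $\lambda(P_x)/s_x$, subject to edge flows at most $f$. Its optimal solution has edge flow exactly $f$. By duality, there are multipliers $t\ge0$ such that each user's path minimizes $\lambda(P)/s_x+t(P)$.

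Next we shift these tolls by node potentials, a device also used in [8]. Let $\pi_u$ be the distance from the origin under the lengths $\bar\lambda/S_L+t$, and set
$$\hat\tau_e=t_e+\pi_u-\pi_w\ \ge\ -\bar\lambda_e/S_L\qquad\text{for }e=(u,w).$$
Potentials do not affect comparisons between paths with the same endpoints. The assignment is therefore a Nash flow under $\hat\tau$, and each user's path $P$ minimizes $\bar\lambda(P)/s_x+\hat\tau(P)$.

A path $Q$ attaining the distance $\pi$ to the user's destination satisfies $\bar\lambda(Q)/S_L+\hat\tau(Q)=0$. Since $s_x\ge S_L$, the user's minimum is at most 0. Thus $\hat\tau(P)\le-\bar\lambda(P)/S_U$, and
$$\sum_{e\in P}|\hat\tau_e|=\hat\tau(P)+2\sum_{e\in P}(-\hat\tau_e)^+\le\Big(\frac2{S_L}-\frac1{S_U}\Big)\bar\lambda(P).$$
Summing over users and applying (11) gives $M\le\kappa b\,\mathcal L(f)=\beta\mathcal L(f)$. Lemma 3 and $\varepsilon\to0$ complete the upper bound.

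*Lower bound for $\mathcal C^{\rm all}$.* Normalize $S_L=1$ and $q=1/S_U\le1$, so that $\kappa=2-q$. Use the two user types from the proof of Theorem 2(b). For $i=1,\dots,k$, take *access* edges $o\to a_i$ and $b_i\to d$, and parallel *fast* and *slow* edges $a_i\to b_i$. Add *bridges* $b_i\to a_{i+1}$ for $i<k$.

Let $F_i$ and $Q_i$ be the three-edge paths through the $i$th fast and slow edge. Let $Z$ be the path through all slow edges. Let $y$ be the edge flow that puts $R$ on each $F_i$, $2\varepsilon$ on each $Q_i$, and 1 on $Z$. The demand is the value of $y$, and mass $1+\varepsilon$ of it is sensitive. Bridges have latency 0, slow edges have latency $1+N(x-y_e)^+$, and the other edges have latency $N(x-y_e)^+$. Thus $\mathcal L^{\rm opt}\le k(1+2\varepsilon)$.

Take any $\rho>\mathrm{PoA}^\pm(\mathcal G^{\rm so}(\mathcal C^{\rm all}),\mathcal S,\beta)$, and let $K=\rho k(1+2\varepsilon)$. For all $R$ and $N$, there is a Nash flow with $\mathcal L\le K$ and $M\le\beta K$.

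Let $N\to\infty$. Any limit flow is at most $y$ off the bridges. It must then equal $y$ on the access edges, and by flow conservation it equals $y$ everywhere. All $y_e$ are positive, so the latencies and incentives stay bounded. Along a subsequence, we obtain vectors $\lambda,\tau$ and an assignment $B$ with edge flow $y$ in which every user takes a cheapest path. They satisfy $y\cdot\lambda\le K$ and $y\cdot|\tau|\le\beta K$.

Bridges have $\lambda_e=0$. On access and fast edges, $\lambda_e$ and $\tau_e$ are $O(1/R)$, where constants may depend on everything except $R$. Write $\lambda_i\ge1$ and $\tau_i$ for the values on the $i$th slow edge, and let $j$ maximize $\lambda_j$.

Give the $i$th bridge the weight $\lambda_i$ if $i<j$, and $\lambda_{i+1}$ otherwise. Any path visits an interval of indices, and its bridge weights account for all but one of them. Its latency on slow edges is therefore at most $\lambda_j$ plus its bridge weights. Each bridge carries mass 1, so the sensitive users' total latency in $B$ is at most
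$$(1+\varepsilon)\lambda_j+\sum_{i\ne j}\lambda_i+O(1/R).$$

Let $A$ be the assignment that defines $y$, with sensitive mass 1 on $Z$ and $\varepsilon$ on $Q_j$. It attains this bound up to $O(1/R)$. In any assignment with edge flow $y$, the users' total cost is $y\cdot(\lambda+\tau)$ minus $(1-q)$ times the sensitive users' total latency. So the total cost of $A$ exceeds that of $B$ by at most $O(1/R)$. Since all users in $B$ take cheapest paths, every group of users in $A$ is within $O(1/R)$ of its minimum cost.

Comparing $Q_i$ with $F_i$ for the insensitive users on $Q_i$ gives $\tau_i\le-\lambda_i+O(1/R)$. Comparing $Q_j$ with $Z$ for the sensitive users on $Q_j$ gives
$$\sum_{\text{bridges}}\tau_e\ \ge\ -\sum_{i\ne j}(q\lambda_i+\tau_i)-O(1/R)\ \ge\ (1-q)(k-1)-O(1/R).$$
Slow edges and bridges each carry mass at least 1. Letting $R\to\infty$ therefore yields
$$\beta\rho k(1+2\varepsilon)\ge k+(1-q)(k-1).$$
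Letting $k\to\infty$ and $\varepsilon\to0$ gives $\rho\ge\kappa/\beta$.

*Two origins.* Take the instance of Theorem 2(b) on the four-node Wheatstone network. Add an insensitive commodity of mass $R$ from $u$ to $w$, whose only path is the bridge. Fact 1 in that proof now covers the bridge too. The contradiction therefore holds for incentives of either sign. ∎

## IV. Affine Congestion Games

We now evaluate Theorem 1 for latencies $ax+b$ with $a,b\ge0$. For $\sigma\le1/2$, the subsidy in (6) is $-\sigma b$, which has the form found in [1]. The difference is that $\sigma$ is raised above $\beta$ until the budget is spent.

**Proposition 4.** *In affine congestion games with homogeneous users:*

*(a) $\mathrm{PoA}^+=4/(3+2\beta-\beta^2)$ for $\beta<1$, and $\mathrm{PoA}^+=1$ otherwise.*

*(b) $\mathrm{PoA}^-=1$ for $\beta\ge1/2$. For $\beta<1/2$,*
$$\mathrm{PoA}^-=\left[1-\Big(1-\frac{\beta}{\sigma_\beta}\Big)\Big(\frac{1-2\sigma_\beta}{2-2\sigma_\beta}\Big)^2\right]^{-1},\qquad \sigma_\beta=\frac{\sqrt{8\beta-7\beta^2}-\beta}{4(1-\beta)}.$$

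*(c) $\mathrm{PoA}^\pm=\mathrm{PoA}^-$ for $\beta\le1/7$, and $\mathrm{PoA}^\pm=1$ for $\beta\ge1/3$. In between,*
$$\mathrm{PoA}^\pm=\frac{8(1-\beta)}{(7-9\beta)(1+\beta)}.$$

The table gives rounded values. Its first two rows coincide with the bounds of [1].

| $\beta$ | 0.01 | 0.05 | 1/7 | 1/3 | 1/2 |
|---|---|---|---|---|---|
| Tolls, edgewise or total | 1.325 | 1.291 | 1.225 | 1.125 | 1.067 |
| Subsidies, edgewise | 1.324 | 1.289 | 1.210 | 1.067 | 1 |
| Subsidies, total | 1.224 | 1.127 | 1.050 | 1.005 | 1 |
| Combined, total | 1.224 | 1.127 | 1.050 | 1 | 1 |

At $\beta=0.05$, subsidies under a total budget close about 62% of the gap between $4/3$ and 1. Tolls and edgewise subsidies close about 13%.

*Proof.* Example 1 with $p=1$ gives $\gamma(\sigma)=\big(\frac{1-2\sigma}{2-2\sigma}\big)^2$ for $\sigma\le1/2$, and $\gamma(\sigma)=0$ beyond. This proves (a), along with the cases of (b) and (c) in which the value is 1.

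On $(\beta,1/2)$, the logarithmic derivative of $(1-\beta/\sigma)\gamma(\sigma)$ is
$$\frac{\beta}{\sigma(\sigma-\beta)}-\frac{2}{(1-2\sigma)(1-\sigma)}.$$
It has the sign of $h(\sigma)=\beta-\beta\sigma-2(1-\beta)\sigma^2$. This function is decreasing and has its root at $\sigma_\beta\in(\beta,1/2)$, which proves (b).

Finally,
$$h\Big(\frac{2\beta}{1+\beta}\Big)=\frac{\beta(1-\beta)(1-7\beta)}{(1+\beta)^2}.$$
For $\beta\le1/7$, the point $\sigma_\beta$ is therefore feasible in the definition of $\Gamma^\pm$. For $1/7<\beta<1/3$, the supremum is attained at $\sigma=2\beta/(1+\beta)$ and equals $(1-3\beta)^2/(8(1-\beta))$. This proves (c). ∎

## V. Conclusion

Counting total transfers widens the advantage of subsidies found in [1]. For homogeneous users, and for heterogeneous users on series-parallel networks, any positive subsidy budget $\beta$ bounds the price of anarchy independently of the latency functions. For a known heterogeneous population on general single-origin networks, such a bound requires tolls and subsidies together. Our heterogeneous lower bounds beyond series-parallel networks use very steep latencies. The exact trade-off there for a fixed class, such as affine functions, remains open.

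## Appendix

*Proof of Lemma 1.* The costs $c_e=c_\sigma(\ell_e)$ are continuous and non-decreasing. A flow $f$ is a Nash flow exactly when
$$\sum_e c_e(f_e)(f_e-f'_e)\le0\quad\text{for all feasible }f'.\tag{12}$$
Let $C=\sum_e f_ec_e(f_e)$. Then $M^-=L-C$ and $M^+=C/(1-\sigma)-L$, which gives (7).

*Uniqueness and continuity.* Let $f$ and $f'$ be Nash flows. Adding their inequalities (12) shows that $c_e(f_e)=c_e(f'_e)$ on every edge, and that (12) holds with equality. In particular, they have the same $C$.

If $f_e\ne f'_e$, then $c_e$ is constant between these two values. Suppose $\ell_e<(1-\sigma)\ell_e^{\rm mc}$ at an interior point. Then $c_e=\ell_e$ nearby and $\ell_e'>0$ there, a contradiction. So $\ell_e^{\rm mc}=c_e/(1-\sigma)$ on the interval, and
$$\mathcal L(f')-\mathcal L(f)=\frac1{1-\sigma}\sum_e c_e(f_e)(f'_e-f_e)=0.$$
Thus $L$, $M^-$, and $M^+$ are well defined. They are continuous because the feasible set is compact and (12) is a closed condition in $(\sigma,f)$.

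*The limit $\sigma\to1$.* If $\ell_e(x)=0$, then $\ell_e$ vanishes on $[0,x]$, so $\ell_e^{\rm mc}(x)=0$. Hence $c_e/(1-\sigma)$ increases pointwise to $\ell_e^{\rm mc}$, and does so uniformly on $[0,r]$ by Dini's theorem. By convexity and (12),
$$L-\mathcal L^{\rm opt}\le\sum_e\Big(\ell_e^{\rm mc}(f_e)-\frac{c_e(f_e)}{1-\sigma}\Big)(f_e-f_e^*)\longrightarrow0.$$

*Inequality (8).* We claim that for all $\ell\in\mathcal C$ and $x,z\ge0$, with $c=c_\sigma(\ell)$,
$$x\ell(x)-z\ell(z)-\frac{c(x)}{1-\sigma}(x-z)\le\gamma(\sigma)\,x\Big(\ell(x)-\frac{\ell(x)-c(x)}{\sigma}\Big).\tag{13}$$
The right side is non-negative. If $c(x)=(1-\sigma)\ell^{\rm mc}(x)$, the left side is non-positive by convexity.

Otherwise $c(x)=\ell(x)<(1-\sigma)\ell^{\rm mc}(x)$. For $z\ge x$, convexity again makes the left side non-positive. For $z<x$, (13) follows from the definition (4), and is trivial if $\ell(x)=0$.

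Summing (13) with $x=f_e$ and $z=f_e^*$, and applying (12), proves (8). ∎

*Proof of Lemma 2.* Let $f$ be a Nash flow, and write $\lambda_e=\ell_e(f_e)$ and $\sigma=\sigma(f)$. We construct a vector $g\ge0$ with $|g_e-f_e^*|\le|E|\delta$ such that the sets $E^+=\{e:f_e>g_e\}$ and $E^-=\{e:f_e<g_e\}$ have the following properties:

- On $E^+$, we have $f_e\ge g_e+\delta$ and $\chi_e(f_e)=0$.
- On $E^-$, we have $\chi_e(f_e)=1$.
- The following inequality holds:
$$\sum_{E^+}\lambda_e(f_e-g_e)\le(1-\sigma)\sum_{E^-}\lambda_e(g_e-f_e).\tag{14}$$

*Case (i).* Set $g_e=f_e$ if $0<f_e-f_e^*<\delta$, and $g_e=f_e^*$ otherwise. The Nash condition gives
$$\sum_e\big(1-\sigma\chi_e(f_e)\big)\lambda_e(f_e-f_e^*)\le0.$$
Dropping the non-negative terms with $0<f_e-f_e^*<\delta$ gives (14).

*Case (ii).* Call the subnetworks arising in the series-parallel construction *blocks*. For a block $H$, let $\phi_H(s)$ be the minimum of $\lambda(Q)+s\,\tau(Q)$ over paths $Q$ between its terminals. Since $\tau\le0$, this is non-increasing in $s$. A user who uses an edge of $H$ crosses $H$ on a path attaining this minimum.

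Suppose $Q$ joins the terminals of $H$, and all its edges are used and unsubsidized. We claim that some user crossing $H$ has a sensitivity $s$ with $\phi_H(s)\ge\lambda(Q)$. We argue by induction.

- For a single edge, any of its users will do.
- In a parallel composition, take the user supplied by the side containing $Q$. That user chose this side, so its minimum equals $\phi_H(s)$.
- In a series composition, take the less sensitive of the users supplied by the two parts, and use the monotonicity of $\phi$.

It follows that for every path $Q'$ between the same terminals,
$$\lambda(Q)\le\phi_H(S_L)\le\lambda(Q')+S_L\tau(Q').\tag{15}$$

Decompose the circulation $f-f^*$ into at most $|E|$ weighted simple cycles of the underlying undirected graph. Each cycle traverses an edge forward only if $f_e>f_e^*$, and backward only if $f_e<f_e^*$. Let $g$ be $f^*$ plus the cycles of weight less than $\delta$. Then $g$ lies coordinatewise between $f$ and $f^*$, and $f-g$ is the sum of the remaining cycles. This gives the bound on $|g_e-f_e^*|$ and the first two properties.

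The smallest block containing a simple cycle is a parallel composition. The cycle consists of two simple paths between that block's terminals, and such paths are directed, by induction on the construction. Each remaining cycle therefore consists of paths $Q\subseteq E^+$ and $Q'\subseteq E^-$ between the terminals of a block. By (15), $\lambda(Q)\le(1-\sigma)\lambda(Q')$. Summing with the cycle weights gives (14).

*Conclusion in both cases.* As $\delta\to0$, $\mathcal L(g)\to\mathcal L^{\rm opt}$, uniformly over populations and Nash flows.

If $\sigma=1-\delta^2$, then (14) gives $\sum_{E^+}\lambda_e\le\delta r\sum_e\ell_e(r)$. Hence $\mathcal L(f)\le\mathcal L(g)+\delta r^2\sum_e\ell_e(r)$.

Otherwise $W(f)=\beta S_L\mathcal L(f)/\sigma$, and $\sigma\ge\beta S_L$ because $W\le\mathcal L$. Using monotonicity of the latencies on $E^-$, then (14), and then (4),
$$\begin{aligned}
\mathcal L(f)-\mathcal L(g)&\le\sum_{E^+}\Big[f_e\lambda_e-g_e\ell_e(g_e)-\frac{\lambda_e(f_e-g_e)}{1-\sigma}\Big]\\
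&\le\gamma(\sigma)\sum_{E^+}f_e\lambda_e\ \le\ \gamma(\sigma)\big(\mathcal L(f)-W(f)\big)\ \le\ \Gamma^-(\beta S_L)\,\mathcal L(f).
\end{aligned}$$
So $\mathcal L(f)\le\Pi^-(\beta S_L)\mathcal L(g)$, and $\Pi^-(\beta S_L)$ is finite because $\gamma\le1$. Either way, the lemma follows for small $\delta$. ∎

*Proof of Lemma 3.* For a latency vector $\lambda$, let $\mathcal T(\lambda)$ be the set of $t\in\mathbb R^E$ for which some assignment with edge flow $f$ puts every user on a path minimizing $\lambda(P)/s_x+t(P)$. Index by $j$ the groups of users with a common commodity and sensitivity, with masses $m_j$ and sensitivities $s_j$. By linear programming duality, $\mathcal T(\lambda)$ is the projection onto $t$ of the optimal set of
$$\max\ \sum_j m_jz_j-f\cdot t\quad\text{subject to}\quad z_j-t(P)\le\lambda(P)/s_j\ \text{ for all }j\text{ and all paths }P\text{ of }j.$$
This set is nonempty, because the assignments with edge flow $f$ form a nonempty polytope.

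The optimal set of a linear program is Lipschitz in the right-hand side, in Hausdorff distance, wherever it is nonempty [17]. So $\mathcal T(\lambda)$ is a nonempty polyhedron that varies continuously with $\lambda$. Its nearest point to $\hat\tau$, denoted $t(\lambda)$, is therefore continuous.

Writing $\ell(h)=(\ell_e(h_e))_e$, define
$$\tau(h)=t(\ell(h))+h-f.$$
This scheme is continuous, and $\tau(f)=\hat\tau$.

Let $h$ be the edge flow of a Nash flow, and put $\lambda=\ell(h)$ and $t=t(\lambda)$. Let $a$ be the total of $\lambda(P_x)/s_x$ in that Nash flow. Let $a'$ be the same total in an assignment witnessing $t\in\mathcal T(\lambda)$. Summing the users' optimality conditions in the two assignments gives
$$a+(t+h-f)\cdot h\le a'+(t+h-f)\cdot f,\qquad a'+t\cdot f\le a+t\cdot h.$$
Adding these inequalities yields $\|h-f\|^2\le0$, so $h=f$. ∎
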